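\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\Score}{Score}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}

\title{Learning Gaussian Factor Graphs\\ without Condition Number Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelner, Koehler, Meka and Moitra showed that walk-summable Gaussian Graphical Models (GGMs) can be learned in polynomial time from $O(d\log(n)/\kappa^4)$ samples, however ill-conditioned they are. Here $n$ is the dimension, $d$ is the maximum degree and $\kappa$ is the smallest partial correlation, in absolute value, on an edge. Walk-summable models are those whose energy is a sum of squares involving two variables each. Even with three variables per square, the known condition-free algorithms with logarithmic sample complexity take time $n^{\Omega(d)}$.

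We allow squares on cliques of any size $w$, and show that the exponent of the running time depends on $w$ and not on the degree. Our first algorithm recovers the graph from $m=O(wd\log(n)/\kappa^2)$ samples in time $n^{w+1}\mathrm{poly}(m)$. Our second separates the degree from the logarithm. For every fixed $w$ and $d=O(\log n)$, it runs in polynomial time and uses $O(\log(n)/\kappa^2)$ samples, which is information-theoretically optimal.
\end{abstract}

\section{Introduction}
\subsection{Background}

A centered Gaussian vector $X\in\R^n$ with covariance $\Sigma\succ0$ has density proportional to $\exp(-x^T\Theta x/2)$, where $\Theta=\Sigma^{-1}$. Its graph joins $i$ and $j$ when $\Theta_{ij}\ne0$, that is, when $X_i$ and $X_j$ remain dependent given all other coordinates. Structure learning asks for this graph from $m\ll n$ independent samples. We suppose that all degrees are at most $d$ and that the model is \emph{$\kappa$-nondegenerate}:
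\[ |\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{whenever }\Theta_{ij}\ne0. \]
For $\kappa\le1/2$, any method needs $\Omega(\log(n)/\kappa^2)$ samples, even if the graph has only one edge \cite{wwr,kkmm}.

The guarantees for the Graphical Lasso \cite{glasso}, CLIME \cite{clime} and related estimators degrade with some form of condition number. Misra, Vuffray and Lokhov \cite{mvl} proved that this is statistically unnecessary: $O(d\log(n)/\kappa^2)$ samples always suffice. Their method searches over all neighborhoods, which takes time $n^{\Theta(d)}$.

Kelner, Koehler, Meka and Moitra \cite{kkmm} avoided the search for two classes. In polynomial time, they learn \emph{attractive} models (those with $\Theta_{ij}\le0$ for $i\ne j$) from $O(d\log(1/\kappa)\log(n)/\kappa^2)$ samples, and the larger class of \emph{walk-summable} models from $O(d\log(n)/\kappa^4)$ samples. For attractive models they also reach the optimal $O(\log(n)/\kappa^2)$, but in time $n^{d+1}$.

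Walk-summability is a pairwise notion. It holds exactly when $x^T\Theta x$ is a sum of squares of linear forms in at most two variables \cite{mjw,bcpt}. A single strong constraint such as $X_1+X_2\approx X_3$ can destroy it, and many Gaussian models are built from constraints of this kind. We ask whether such models can also be learned without a condition number bound and without searching over neighborhoods.

\subsection{Our Results}

\subsubsection*{Normalizable GGMs}

Call a GGM \emph{$w$-normalizable} if
\[ x^T\Theta x=\sum_f\langle b_f,x\rangle^2, \]
where each \emph{factor} $b_f$ is supported on a clique of at most $w$ nodes. The factors are unknown to the learner. The case $w=2$ is walk-summability. The clique requirement is automatic unless the contributions of several factors to an entry of $\Theta$ cancel exactly. Barring such cancellations, the class includes:
\begin{itemize}
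\item Gaussian Bayesian networks with at most $w-1$ parents per node and arbitrary noise variances, where the graph to be learned is the moral graph;
\item random flows on a graph with a penalty on the circulation around each triangle ($w=3$);
\item elastic networks in three dimensions \cite{anm}, where $w=6$ however many springs meet at a point.
\end{itemize}
In all three cases the degree can be much larger than $w$, and the condition number is unbounded.

\begin{theorem}[Informal version of Theorem~\ref{thm:one}]
The graph of a $\kappa$-nondegenerate, $w$-normalizable GGM can be recovered with high probability from $m=O(wd\log(n)/\kappa^2)$ samples in time $n^{w+1}\mathrm{poly}(m)$.
\end{theorem}

At $w=2$ this replaces the $\kappa^{-4}$ of \cite{kkmm} by $\kappa^{-2}$, and removes their $\log(1/\kappa)$ for attractive models. The main gain, however, is the range $w\ge3$. The analysis in \cite{kkmm} rests on the fact that conditioning on one well-chosen variable bounds the variances in a whole neighborhood. At $w=3$ this can take more than $d/2$ variables (Example~\ref{ex:triangle}).

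We therefore make no attempt to bound the variance of individual variables. We work with the variance of each linear form $\langle b_f,X\rangle$, called the \emph{leverage} of the factor, which is at most $1$. We design an edge test whose error at node $j$ is governed by the total leverage of the factors containing $j$, and this total is at most $d+1$.

\subsubsection*{Optimal sample complexity}

The total leverage at a node can really be of order $d$. Its \emph{average} over the nodes, however, is at most $w$, so most nodes can be learned from far fewer samples. Their neighborhoods then reveal where some of the factors lie, and those factors can be projected out. The same averaging bound holds for what remains, so the process can be repeated.

\begin{theorem}[Informal version of Theorem~\ref{thm:peel}]
The graph of a $\kappa$-nondegenerate, $w$-normalizable GGM can be recovered with high probability
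\begin{enumerate}
\item[(a)] from $m=O\big((w^2\log n+wd)/\kappa^2\big)$ samples in time $16^dn^{w+1}\mathrm{poly}(m)$, or
\item[(b)] from $m=O\big(w^2\log^2(n)/\kappa^2+d^2\log n\big)$ samples in time $n^{w+1}\mathrm{poly}(m)$.
\end{enumerate}
\end{theorem}

Fix $w$. If $d\le\log_2n$, part (a) takes time at most $n^{w+5}\mathrm{poly}(m)$ and uses $O(\log(n)/\kappa^2)$ samples. This is optimal, since a model with one edge is $2$-normalizable. Part (b) is meant for larger degrees. It is within a factor $O(\log n)$ of optimal whenever the maximum degree is comparable to the average degree (Lemma~\ref{lem:spectral}).

\paragraph{General models.} We prove both theorems for factorizations in which squares may also be subtracted. The sample size is then multiplied by at most $K^2$, for a scale-invariant parameter $K$ (Definition~\ref{def:main}). Every GGM has such a factorization for some finite $K$. In particular, models with unit variances whose precision rows have $\ell_1$ norm at most $M$ can be learned from $O(M^2\log(n)/\kappa^2)$ samples (Remark~\ref{rmk:l1}). The corresponding bound in \cite{kkmm} is $O(M^2\log(n)/\kappa^4)$.

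\subsection{Further Discussion}

Sums of sparse squares are a familiar class of matrices. Boman, Chen, Parekh and Toledo \cite{bcpt} studied them under the name \emph{factor width}, and Malioutov \cite{malioutov} considered normalizability of Gaussian factor graphs in connection with belief propagation. For discrete Markov random fields with bounded interactions of order $w$, running time $n^{O(w)}$ was obtained in \cite{km,hkm}. Our theorems are a Gaussian counterpart in which the variances are unbounded.

Kelner, Koehler, Meka and Rohatgi treated other kinds of ill-conditioning in sparse regression: designs of small treewidth \cite{kkmr21}, and designs with few outlying eigenvalues or few latent variables \cite{kkmr23,kkmr24}. Neither parameter need be small here. They also gave low-degree evidence that efficient algorithms for general GGMs need nearly $d^2\log n$ samples even for constant $\kappa$ \cite{kkmr24}, so bounds like ours should require some structural assumption. Daskalakis, Kandiros and Yao \cite{dky} learn the directed graph of an equal-variance Bayesian network without a condition number bound, with an exponent that depends on the in-degree. Their method relies on the topological order.

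Several of our tools come from earlier work. From \cite{kkmm} we take the idea of starting with a greedy step, and the comparison of signal with entropy in Lemma~\ref{lem:score}. Sparse linear combinations are used as a dictionary in \cite{kkmr23}. Our test is modeled on the score vectors of the debiased Lasso \cite{zz,jm}; see \cite{rszz} for entrywise inference in well-conditioned GGMs. The leverage bound is the trace argument behind Foster's theorem on effective resistances \cite{foster}. Hard nodes are learned through easier neighbors in \cite{tr}, and peeling a constant fraction of a graph per round is standard \cite{be}. What we add is a test whose error depends only on leverage, and a peeling argument driven by leverage rather than degree.

We do not settle the problem for all sparse GGMs, and we do not know whether the factor $16^d$ in part (a) can be removed. Our constants are not optimized, and we report no experiments.

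\section{Preliminaries}

\paragraph{Notation.} We write $N(j)$ for the set of neighbors of $j$ and $N[j]=N(j)\cup\{j\}$. The samples are the rows of $\X\in\R^{m\times n}$, whose columns are $x_1,\dots,x_n$. For $A\subseteq[n]$, let $P_A$ be the orthogonal projection onto the span of $\{x_k:k\in A\}$, and let $\RSS_j(A)=\|(I-P_A)x_j\|^2$. Throughout, $n,w\ge2$, $d\ge1$, $\kappa\in(0,1]$, $\delta\in(0,1/2]$, and $C$ is a sufficiently large absolute constant. An unknown mean can be removed by subtracting samples in pairs. Running times count arithmetic operations on real numbers, and ties are broken by a fixed order.

\paragraph{Scaling.} Our assumptions, and the neighborhoods our algorithms return, are unchanged when the coordinates are multiplied by positive constants. \emph{From Section~\ref{sec:key} onward, all proofs assume $\Theta_{jj}=1$ for every $j$.} We define
\[ \xi_j:=\X\Theta e_j=x_j+\sum_{k\in N(j)}\Theta_{jk}x_k. \]
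Since $\Theta\Sigma=I$, the vector $\xi_j$ has law $N(0,I_m)$ and is independent of $(x_k)_{k\ne j}$. We also recall that the covariance of $X_T$ given all the other coordinates is $(\Theta_{TT})^{-1}$.

\begin{fact}[{\cite[Lemma 1]{lm}, \cite[Theorem II.13]{ds}}]\label{fact:gauss}
Let $g\sim N(0,I_m)$, let $u$ be a fixed vector, let $P$ be a fixed orthogonal projection of rank $k$, and let $G$ be an $m\times w$ standard Gaussian matrix. For $t>0$, each of the following has probability at most $e^{-t^2/2}$:
\[ \langle u,g\rangle>t\|u\|,\qquad \|Pg\|>\sqrt k+t,\qquad \|Pg\|^2<k-t\sqrt{2k},\qquad \|G\|>\sqrt m+\sqrt w+t. \]
\end{fact}

\begin{fact}[Ellipsoid method; see {\cite[Theorem 2.4]{bubeck}}]\label{fact:ellipsoid}
Suppose a convex body in the unit ball of $\R^k$ contains a ball of radius $\lambda$. Given a unit vector $u$ and $\epsilon\in(0,1)$, a deterministic algorithm finds a point of the body that maximizes $\langle u,\cdot\rangle$ up to additive error $\epsilon$. It uses $O(k^2\log(2/\lambda\epsilon))$ calls to a separation oracle and $\mathrm{poly}(k)$ operations per call.
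\end{fact}

\section{Structural results for normalizable models}
\subsection{Background: Factorizations and leverage}

\begin{defn}\label{def:main}
A \emph{factorization of width $w$} is a finite sum $\Theta=\sum_fs_fb_fb_f^T$, where $s_f\in\{\pm1\}$ and each $\supp b_f$ is a clique of at most $w$ nodes. The \emph{leverage} of $f$ is $\ell_f:=b_f^T\Sigma b_f$. The model is \emph{$(w,K)$-normalizable} if it has a factorization of width $w$ with
\begin{align}
\sum_f b_f(j)^2&\le K\Theta_{jj}&&\text{for all }j\in[n],\label{eq:diag}\\
\sum_{f:\ \supp b_f\subseteq U}\ell_f&\le K|U|&&\text{for all }U\subseteq[n].\label{eq:foster}
\end{align}
\end{defn}

Condition \eqref{eq:diag} forces $K\ge1$. The $w$-normalizable models of the introduction, in which every $s_f$ is $+1$, attain this value whatever their condition number.

\begin{lemma}\label{lem:foster}
Every $w$-normalizable GGM is $(w,1)$-normalizable.
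\end{lemma}
\begin{proof}
Condition \eqref{eq:diag} holds with equality. Let $Q$ be the sum of $b_fb_f^T$ over the factors supported in $U$. Then $0\preceq Q\preceq\Theta$, so $\Sigma^{1/2}Q\Sigma^{1/2}$ has all its eigenvalues in $[0,1]$. Its rank is at most $|U|$, and its trace is the left side of \eqref{eq:foster}.
\end{proof}

Every precision matrix has a factorization of width $2$. With $R_j=\sum_{k\ne j}|\Theta_{jk}|$,
\begin{equation}\label{eq:pair}
x^T\Theta x=\sum_{j<k}|\Theta_{jk}|\big(x(j)+\sgn(\Theta_{jk})x(k)\big)^2+\sum_j(\Theta_{jj}-R_j)x(j)^2.
\end{equation}
A walk-summable model can be rescaled so that $\Theta_{jj}\ge R_j$ for all $j$ (\cite[Theorem 4.2]{rtt}; see also \cite{kkmm}). Hence walk-summable models, and in particular attractive ones, are $2$-normalizable.

\subsection{Key structural results}\label{sec:key}

From now on we fix a $\kappa$-nondegenerate model and a factorization satisfying \eqref{eq:diag} and \eqref{eq:foster}.

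\begin{lemma}\label{lem:spectral}
In the scaling with unit diagonal, $\Theta\preceq wK\,I$. The maximum degree is at most $wK/\kappa^2$, and the average degree is at most $wK/\kappa$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and \eqref{eq:diag}, every $v\in\R^n$ satisfies
\[ \sum_{j,k}|\Theta_{jk}v(j)v(k)|\le\sum_f\Big(\sum_k|b_f(k)v(k)|\Big)^2\le w\sum_f\sum_kb_f(k)^2v(k)^2\le wK\|v\|^2. \]
This proves the first claim, and the all-ones vector gives the last. Finally, $\Theta^2\preceq wK\Theta$, so $|N(j)|\kappa^2\le(\Theta^2)_{jj}\le wK$.
\end{proof}

Our algorithms receive $w,K,\kappa$ and an upper bound $d$ on the degree. By Lemma~\ref{lem:spectral} we may assume that
\begin{equation}\label{eq:gamma}
d\gamma\le1,\qquad\text{where }\gamma:=\frac{\kappa^2}{wK}.
\end{equation}

The next quantity measures how hard node $j$ is to learn once a set $H$ of variables has been projected out. We call $H$ a \emph{hint}.

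\begin{defn}
For $H\subseteq[n]\setminus\{j\}$, the \emph{load} $L_j(H)$ is the sum of $\ell_f$ over the factors with $j\in\supp b_f$ and $\supp b_f\not\subseteq H\cup\{j\}$. For $Z\subseteq N(j)$, let $H_j(Z):=\bigcup_{z\in Z}N[z]\setminus\{j\}$.
\end{defn}

Enlarging $H$ cannot increase the load.

\begin{lemma}\label{lem:load}
Every node has $L_j(\emptyset)\le K(d+1)$. Moreover, for every $U\subseteq[n]$,
\[ \sum_{j\in U}L_j\big(H_j(N(j)\setminus U)\big)\le wK|U|. \]
\end{lemma}
\begin{proof}
A clique containing $j$ lies in $N[j]$, so the first claim follows from \eqref{eq:foster}. For the second, let $j\in U$, and suppose that $\supp b_f$ contains both $j$ and some $z\notin U$. Since it is a clique, $z\in N(j)\setminus U$ and $\supp b_f\subseteq N[z]$. Thus $f$ does not contribute to the term for $j$. So only factors supported in $U$ contribute to the sum, each at most $w$ times, and \eqref{eq:foster} applies again.
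\end{proof}

\section{Testing a single edge}
\subsection{The probe}

To test whether $i$ and $j$ are adjacent, we look for a vector $r$ that correlates with $x_i$ but is almost orthogonal to every sparse combination of the columns other than $x_i$ and $x_j$. We then correlate $r$ with $x_j$. The test has a parameter $t$, and we always assume
\[ t^2\ge w,\qquad\lambda:=32t/\sqrt m\le1. \]
A set is \emph{small} if it has at most $w-1$ elements. At most $n^{w-1}$ small sets avoid a given node.

\algbox{
Algorithm \textsc{Probe}$(i,j,H)$:
\begin{enumerate}
\item Choose a small set $B_1\subseteq[n]\setminus\{j\}$ minimizing $\RSS_j(B_1)$.
\item Choose a small set $B_2\subseteq[n]\setminus\{i,j\}$ minimizing $\RSS_i((B_1\setminus\{i\})\cup B_2)$.
\item Set $B:=(B_1\setminus\{i\})\cup B_2$ and $A:=(H\setminus\{i\})\cup B$. Let $\mathcal K$ be the set of $r\in\R^m$ with
\[ \|r\|\le1,\qquad P_Ar=0,\qquad\|P_{A\cup J}\,r\|\le\lambda\ \text{ for all small }J\subseteq[n]\setminus\{i,j\}. \]
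\item Find $r\in\mathcal K$ with $\langle r,x_i\rangle\ge\frac12\max_{r'\in\mathcal K}\langle r',x_i\rangle$.
\item Return $|\langle r,x_j\rangle|$.
\end{enumerate}
Algorithm \textsc{Candidates}$(j,H)$:
\begin{enumerate}
\item Sort the nodes $i\ne j$ in decreasing order of \textsc{Probe}$(i,j,H)$.
\item Return all prefixes of this order with at most $d$ elements, including the empty one.
\end{enumerate}}

For step 4, let $y=(I-P_A)x_i$. If $y=0$ we take $r=0$. Otherwise we apply Fact~\ref{fact:ellipsoid} inside $\ker P_A$, with $u=y/\|y\|$ and $\epsilon=\lambda/2$. In this subspace $\mathcal K$ contains the ball of radius $\lambda$ about the origin, so the optimum is at least $\lambda$ and we obtain at least half of it. A separation oracle scans the small sets. For $|H|\le m$, therefore, \textsc{Candidates} takes time $n^w\mathrm{poly}(m)$, regardless of how the data are conditioned.

\subsection{The bias is controlled by the load}

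The constraints on $r$ do not involve $x_i$ or $x_j$, although the factors do. The two greedy steps let us eliminate these coordinates from every factor at the price of a constant. The argument is deterministic.

\begin{lemma}\label{lem:bias}
Let $F$ be the set of factors counted in $L_j(H)$. Every $r\in\mathcal K$ satisfies
\[ \big|\langle r,x_j\rangle+\Theta_{ij}\langle r,x_i\rangle-\langle r,\xi_j\rangle\big|\le4\lambda\sum_{f\in F}|b_f(j)|\,\|\X b_f\|. \]
\end{lemma}
\begin{proof}
Choose $c$ supported on $B_1\cup\{j\}$ with $c(j)=1$ and $\|\X c\|^2=\RSS_j(B_1)$. Choose $c'$ supported on $B\cup\{i\}$ with $c'(i)=1$ and $\|\X c'\|^2=\RSS_i(B)$. Define a linear map $\Phi$ on $\R^n$ by
\[ b':=b-b(j)c,\qquad\Phi b:=b'-b'(i)c'. \]
Then $\Phi b$ vanishes at $i$ and $j$, and $b-\Phi b$ is supported on $B\cup\{i,j\}$.

Let $b$ be a factor containing $j$, so that $J=\supp b\setminus\{i,j\}$ is small. By the choice of $B_1$,
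\[ \|\X b\|^2\ge b(j)^2\RSS_j(\supp b\setminus\{j\})\ge b(j)^2\|\X c\|^2, \]
and so $\|\X b'\|\le2\|\X b\|$. The vector $b'$ is supported on $\{i\}\cup B_1\cup J$. By the choice of $B_2$,
\[ \|\X b'\|^2\ge b'(i)^2\RSS_i((B_1\setminus\{i\})\cup J)\ge b'(i)^2\|\X c'\|^2, \]
and so $\|\X\Phi b\|\le4\|\X b\|$. Since $\Phi b$ is supported on $A\cup J$,
\[ |\langle r,\X\Phi b\rangle|\le\|P_{A\cup J}\,r\|\,\|\X\Phi b\|\le4\lambda\|\X b\|. \]
If in addition $\supp b\subseteq H\cup\{j\}$, then $\Phi b$ is supported on $A$ and this inner product is zero.

Now let $\theta=\Theta e_j=\sum_fs_fb_f(j)b_f$. By linearity, $|\langle r,\X\Phi\theta\rangle|$ is at most the right side of the claim. The vector $\theta-\Phi\theta$ equals $e_j+\Theta_{ij}e_i$ plus a vector supported on $B\subseteq A$. Hence
\[ \langle r,\xi_j\rangle-\langle r,\X\Phi\theta\rangle=\langle r,x_j\rangle+\Theta_{ij}\langle r,x_i\rangle.\qedhere \]
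\end{proof}

\subsection{Neighbors are ranked first}

Next we show that the signal $\langle r,x_i\rangle$ is large. This needs no assumption on the model.

\begin{lemma}\label{lem:signal}
Fix $i\ne j$ and a deterministic set $A\subseteq[n]\setminus\{i,j\}$ with $|A|\le m/2$, and define $\mathcal K$ as in step 3. With probability at least $1-5n^{w-1}e^{-t^2/2}$, some $r\in\mathcal K$ has $\langle r,x_i\rangle\ge\sqrt m/16$.
\end{lemma}
\begin{proof}
Write $y=(I-P_A)x_i=v+g$, where $v=(I-P_A)(x_i-\xi_i)$ and $g=(I-P_A)\xi_i$. Condition on all columns except $x_i$. This fixes $v$ and the projections defining $\mathcal K$, while $\xi_i$ remains standard Gaussian. The rank of $I-P_A$ is at least $m/2$. Also $P_{A\cup J}\,g=(P_{A\cup J}-P_A)\xi_i$, and this projection has rank less than $w\le t^2$. Since $m\ge1024t^2$, Fact~\ref{fact:gauss} shows that with the stated probability
\[ m/4\le\|g\|^2\le4m,\qquad|\langle v,g\rangle|\le t\|v\|,\qquad\|P_{A\cup J}\,g\|\le2t\ \text{ for all small }J\subseteq[n]\setminus\{i,j\}. \]

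If $\|y\|\ge\sqrt m/\lambda$, then $r=\lambda y/\|y\|$ lies in $\mathcal K$ and has $\langle r,x_i\rangle\ge\sqrt m$. Otherwise $\|v\|\le\|y\|+\|g\|\le3\sqrt m/\lambda$, so $|\langle v,g\rangle|\le3m/32$. In this case $r=g/(2\sqrt m)$ lies in $\mathcal K$, and
\[ \langle r,x_i\rangle=\frac{\|g\|^2+\langle v,g\rangle}{2\sqrt m}\ge\frac{\sqrt m}{16}.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:rank}
Fix a node $j$, a deterministic hint $H$, and $L\ge\max(1,L_j(H))$. Suppose that
\[ m\ge CKLt^2/\kappa^2\qquad\text{and}\qquad m\ge2|H|+4w. \]
With probability at least $1-8n^{3w}e^{-t^2/2}$, the list \textsc{Candidates}$(j,H)$ contains $N(j)$.
\end{lemma}
\begin{proof}
We use three events.

\emph{Signal.} Apply Lemma~\ref{lem:signal} to every $i$ and every possible value of $(B_1,B_2)$. Except with probability $5n^{3w}e^{-t^2/2}$, the vector found in step 4 satisfies $\langle r,x_i\rangle\ge\sqrt m/32$ for every $i$.

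\emph{Noise.} Fix $i$ and a possible value of $B_1$. When run with this value, steps 2--4 never read $x_j$. The resulting $r$ is therefore independent of $\xi_j$, and it has norm at most $1$. Taking a union bound over $i$ and $B_1$, the vector actually found satisfies $|\langle r,\xi_j\rangle|\le t$ for every $i$, except with probability $2n^we^{-t^2/2}$.

\emph{Factors.} Whiten each set of $\min(w,n)$ columns and apply the last bound of Fact~\ref{fact:gauss}. Except with probability $n^we^{-t^2/2}$, every $b$ with at most $w$ nonzero entries has $\|\X b\|^2\le4m\,b^T\Sigma b$. By Cauchy--Schwarz and \eqref{eq:diag}, it follows that
\[ \sum_{f\in F}|b_f(j)|\,\|\X b_f\|\le\sqrt K\cdot\sqrt{4mL_j(H)}\le2\sqrt{mKL}. \]

On these events, Lemma~\ref{lem:bias} gives, for every $i$,
\[ \big|\langle r,x_j\rangle+\Theta_{ij}\langle r,x_i\rangle\big|\le t+8\lambda\sqrt{mKL}\le257t\sqrt{KL}=:E. \]
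So \textsc{Probe} returns at most $E$ for a non-neighbor, and at least $\kappa\sqrt m/32-E$ for a neighbor. For large $C$ the second number exceeds the first, and $N(j)$ is a prefix of the order.
\end{proof}

\section{Learning all normalizable GGMs efficiently}
\subsection{Choosing among candidates}

We compare candidate neighborhoods using
\[ \Score_j(S):=e^{\gamma|S|/32}\RSS_j(S), \]
with $\gamma$ as in \eqref{eq:gamma}. The next lemma adapts the analysis of $\ell_0$-constrained regression in \cite{kkmm}, with Lemma~\ref{lem:spectral} in place of attractiveness. It holds for all sets at once, so it does not matter how the candidates were produced.

\begin{lemma}\label{lem:score}
Suppose $m\ge C\log(n/\delta)/\gamma$. With probability at least $1-\delta/2$, for every $j$, the set $N(j)$ is the unique minimizer of $\Score_j$ among subsets of $[n]\setminus\{j\}$ of size at most $d$.
\end{lemma}
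\begin{proof}
Fix $j$, write $N=N(j)$ and $\xi=\xi_j$, and consider $S\ne N$. Put $T=N\setminus S$, $p=|T|$, $q=|S\setminus N|$ and $v=(I-P_S)(x_j-\xi)$. We have $\RSS_j(N)=\|(I-P_N)\xi\|^2$ and $\|P_S\xi\|\le\|P_{S\cup N}\xi\|$. Hence
\begin{equation}\label{eq:rss}
\RSS_j(S)-\RSS_j(N)\ge\|v\|^2+2\langle v,\xi\rangle-\|(P_{S\cup N}-P_N)\xi\|^2.
\end{equation}
The law of $\|v\|^2$ is $\sigma^2\chi^2_{m-|S|}$, where $\sigma^2=\Var(\sum_{k\in N}\Theta_{jk}X_k\mid X_S)$. Conditioning on every coordinate outside $T$ can only lower this variance. So by Lemma~\ref{lem:spectral},
\[ \sigma^2\ge\Theta_{jT}(\Theta_{TT})^{-1}\Theta_{Tj}\ge\frac{p\kappa^2}{wK}=p\gamma. \]

Let $s^2=20(p+q)\log(n/\delta)$. By \eqref{eq:gamma}, both $d$ and $s^2$ are at most $40m/C$. The vector $\xi$ is independent of $v$ and of the projections in \eqref{eq:rss}, and $P_{S\cup N}-P_N$ has rank at most $q$. By Fact~\ref{fact:gauss}, except with probability $6e^{-s^2/2}$,
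\[ \|v\|^2\ge p\gamma m/2,\quad|\langle v,\xi\rangle|\le s\|v\|,\quad\|(P_{S\cup N}-P_N)\xi\|\le2s,\quad m/2\le\RSS_j(N)\le2m. \]
At most $n^{k+1}$ pairs $(j,S)$ have $p+q=k$. So the total failure probability is at most $\sum_{k\ge1}6n^{k+1}(\delta/n)^{10k}\le\delta/2$.

When these bounds hold, the right side of \eqref{eq:rss} is at least $\|v\|^2/2-6s^2$. For large $C$ this gives
\[ \frac{\RSS_j(S)}{\RSS_j(N)}\ge1+\frac{p\gamma}{8}-\frac{12s^2}{m}\ge1+\frac{p\gamma}8-\frac{(p+q)\gamma}{100}>1+\frac{p\gamma}{16}-\frac{q\gamma}{64}\ge e^{\gamma(p-q)/32}. \]
The last step uses $\gamma|p-q|\le1$, with $e^z\le1+2z$ on $[0,1]$ and $e^z\le1+z/2$ on $[-1,0]$. Since $p-q=|N|-|S|$, we conclude that $\Score_j(S)>\Score_j(N)$.
\end{proof}

\subsection{Structure recovery}

\begin{theorem}\label{thm:one}
Consider a $\kappa$-nondegenerate, $(w,K)$-normalizable GGM of degree at most $d$, and set $t^2=2\log(16n^{3w+1}/\delta)$. For each $j$, output the set of least score in \textsc{Candidates}$(j,\emptyset)$. If
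\[ m\ge CK^2wd\log(n/\delta)/\kappa^2, \]
then all the outputs are the true neighborhoods with probability at least $1-\delta$. The running time is $n^{w+1}\mathrm{poly}(m)$. More generally, $m\ge CKLw\log(n/\delta)/\kappa^2$ suffices for any $L\ge\max(1,\max_jL_j(\emptyset))$.
\end{theorem}
\begin{proof}
We have $w\le t^2=O(w\log(n/\delta))$. By Lemma~\ref{lem:rank} and a union bound over $j$, every list contains the true neighborhood, except with probability $\delta/2$. By Lemma~\ref{lem:score} that set has the least score, except with probability $\delta/2$. This proves the general statement, and Lemma~\ref{lem:load} allows $L=2Kd$.
\end{proof}

\begin{remark}[$\ell_1$-bounded models]\label{rmk:l1}
Suppose $\Sigma_{jj}=1$ and $\Theta_{jj}+R_j\le M$ for all $j$. Then $\Theta_{jj}\ge1$, and in \eqref{eq:pair} the factor on an edge $jk$ has leverage at most $4|\Theta_{jk}|$. So we may take $K=3M$ and $L=4M$, and $O(M^2\log(n/\delta)/\kappa^2)$ samples suffice.
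\end{remark}

\begin{remark}[Cancellations]
The proof of Theorem~\ref{thm:one} uses the clique requirement only to bound $L$. Suppose $\Theta=\sum_fb_fb_f^T$ with arbitrary supports of size at most $w$, and each variable appears in at most $D$ factors. Every leverage is at most $1$, so the theorem holds with $K=1$ and $L=D$.
\end{remark}

\section{Optimal sample complexity by peeling}

Lemma~\ref{lem:load} suggests learning the nodes in rounds, with the neighborhoods already found serving as hints. There are two obstacles.

First, the algorithm cannot tell which of its estimates are correct. The score deals with this, because a correct estimate is never replaced. Second, a hint built from incorrect estimates depends on the samples in an uncontrolled way, so Lemma~\ref{lem:rank} does not apply to it. We give two remedies. Version (a) tries every subset of the nodes that claim $j$ as a neighbor, so that one attempt uses only correct estimates. Version (b) draws new samples in each round.

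\algbox{
Algorithm \textsc{ProbeAndPeel}:
\begin{enumerate}
\item Set $S_j:=\emptyset$ for all $j$, and $\rho:=\lfloor\log_{3/2}n\rfloor+1$.
\item Repeat $\rho$ times, updating all nodes $j$ simultaneously:
\begin{enumerate}
\item[i.] Let $I_j:=\{z:j\in S_z\}$. If $|I_j|>4d$, leave $S_j$ unchanged in this round.
\item[ii.] Otherwise run \textsc{Candidates}$(j,H)$ with $H=\bigcup_{z\in Z}(S_z\cup\{z\})\setminus\{j\}$. Do so for every $Z\subseteq I_j$ in version (a), and only for $Z=I_j$ in version (b).
\item[iii.] Replace $S_j$ by the set of least score among $S_j$ and all these candidates.
\end{enumerate}
\item Return $S_1,\dots,S_n$.
\end{enumerate}
Version (a) uses one batch of $m$ samples throughout. Version (b) uses $\rho+1$ independent batches of $m$ samples: one for all the scores, and one per round for \textsc{Candidates}.}

\begin{theorem}\label{thm:peel}
Consider a $\kappa$-nondegenerate, $(w,K)$-normalizable GGM of degree at most $d$. In each of the following cases, \textsc{ProbeAndPeel} returns all the true neighborhoods with probability at least $1-\delta$.
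\begin{enumerate}
\item[(a)] Version (a), with $t^2=2\log(16\cdot2^dn^{3w+1}/\delta)$ and
\[ m\ge CK^2w\big(w\log n+d+\log(1/\delta)\big)/\kappa^2. \]
The running time is $16^dn^{w+1}\mathrm{poly}(m)$.
\item[(b)] Version (b), with $t^2=2\log(16\rho n^{3w+1}/\delta)$ and $\rho+1=O(\log n)$ batches of size
\[ m\ge C\big(K^2w^2\log(n/\delta)/\kappa^2+d^2\big). \]
The running time is $n^{w+1}\mathrm{poly}(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every $S_z$ has at most $d$ elements, so every hint has at most $4d^2$. In both cases the sample size meets the requirements of Lemma~\ref{lem:score}, and those of Lemma~\ref{lem:rank} with $L=3wK$ and $|H|\le4d^2$. In case (a) this uses $d^2\le wKd/\kappa^2$, from \eqref{eq:gamma}. Each round calls \textsc{Candidates} at most $16^dn$ times in version (a) and $n$ times in version (b), which gives the running times.

\emph{Good events.} Say that a pair $(j,H)$ is \emph{light} if $L_j(H)\le3wK$, and that it \emph{succeeds} if \textsc{Candidates}$(j,H)$ contains $N(j)$.

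For (a), consider the light pairs of the form $(j,H_j(Z))$ with $Z\subseteq N(j)$. There are at most $n2^d$ of them, and they are determined by the model and not by the samples. By Lemma~\ref{lem:rank} they all succeed, except with probability $\delta/2$.

For (b), the hints used in a round are independent of that round's batch. Condition on them and apply Lemma~\ref{lem:rank}. There are at most $\rho n$ calls in total, so every call on a light pair succeeds, except with probability $\delta/2$.

Assume the relevant event, together with the conclusion of Lemma~\ref{lem:score}. The rest of the proof is deterministic.

\emph{Progress in one round.} Let $U=\{j:S_j\ne N(j)\}$ at the start of a round. By Lemma~\ref{lem:score}, nodes outside $U$ remain correct. Call $j\in U$ \emph{ready} if
\[ L_j\big(H_j(N(j)\setminus U)\big)\le3wK\qquad\text{and}\qquad|I_j\cap U|\le3d. \]
By Lemma~\ref{lem:load}, at most $|U|/3$ nodes of $U$ violate the first condition. Since $\sum_j|I_j\cap U|=\sum_{z\in U}|S_z|\le d|U|$, at most $|U|/3$ violate the second. So at least a third of $U$ is ready.

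Let $j$ be ready. Every $z\notin U$ has $S_z=N(z)$, so $I_j\setminus U=N(j)\setminus U$. In particular $|I_j|\le4d$, and $j$ is not skipped. Version (a) tries $Z=N(j)\setminus U$, for which the hint is exactly $H_j(Z)$. This is one of the light pairs considered above, so it succeeds. Version (b) uses a hint containing $H_j(N(j)\setminus U)$, so its pair is light and succeeds as well. In either case $N(j)$ is a candidate, and by Lemma~\ref{lem:score} it becomes the new $S_j$.

Each round therefore multiplies $|U|$ by at most $2/3$. After $\rho$ rounds, $|U|\le(2/3)^\rho n<1$.
\end{proof}

\appendix
\section{Some separating examples}

The first example shows that $3$-normalizable models can be arbitrarily far from pairwise ones, and that conditioning on a few variables does not repair this.

\begin{example}[Circulations on triangles]\label{ex:triangle}
Let $k\ge4$ and $\epsilon\in(0,1)$. Take one variable for each pair $a<b$ in $[k]$, and set
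\[ x^T\Theta x=\epsilon\|x\|^2+\sum_{a<b<c}\big(x(ab)+x(bc)-x(ac)\big)^2. \]
Two distinct intersecting pairs lie in exactly one triangle. So the model is $3$-normalizable, every node has degree $d=2(k-2)$, and $\kappa=1/(k-2+\epsilon)$.

Let $G$ be the matrix whose row $ab$ is $e_b-e_a$. The triangle terms vanish on the range of $G$, and the projection onto this range is $GG^T/k$. Hence $\Sigma\succeq GG^T/(k\epsilon)$. Every $2\times2$ principal submatrix of $GG^T$ has eigenvalues at least $1$. Any factorization of width $2$ therefore has
\[ \sum_f\ell_f\ge\frac1{k\epsilon}\sum_f\|b_f\|^2\ge\frac{\Tr\Theta}{k\epsilon}\ge\frac n{2\epsilon}, \]
which forces $K\ge1/(2\epsilon)$.

Now condition on any set $S$ of at most $d/2=k-2$ variables. Since $G$ has rank $k-1$, its range contains a vector $u\ne0$ that vanishes on $S$. Every node $ab$ has a neighbor $i$ with $u(i)\ne0$, because the pairs $ac$ and $bc$ with $c\ne a,b$ form a connected graph on $[k]$. For this neighbor,
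\[ \Var(X_i\mid X_S)\ge\frac{u(i)^2}{u^T\Theta u}=\frac{u(i)^2}{\epsilon\|u\|^2}, \]
which diverges as $\epsilon\to0$.

Both properties persist if we take many independent copies of the model. Theorem~\ref{thm:peel}(a) learns the result from $O(d^2\log n)$ samples when $d=O(\log n)$, uniformly in $\epsilon$.
\end{example}

\begin{example}[Each width is a larger class]
On $w\ge3$ variables, let $\Theta=\epsilon I+\mathbf 1\mathbf 1^T$. This model is $w$-normalizable. We have $\Sigma\succeq(I-\mathbf 1\mathbf 1^T/w)/\epsilon$, so every $b$ with at most $w-1$ nonzero entries satisfies $b^T\Sigma b\ge\|b\|^2/(w\epsilon)$. The trace argument above then shows that any factorization of width $w-1$ has $K\ge1/(w\epsilon)$.
\end{example}

\end{document}
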